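# The Error Floor of the Safeguarded Inertial Krasnoselskii–Mann Method in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider the inertial Krasnoselskii–Mann method with relaxation $\lambda\in(0,1)$, inertial parameters in $[0,\theta]\subset[0,1]$, and inertial terms of length at most $\epsilon$. For a $\tau$-contraction, Shehu and Gibali bounded the limiting error by $\epsilon/(\lambda(1-\tau))$. We show that, in every Banach space $E$ of dimension at least two, it is at most an absolute constant times
$$\frac{\epsilon}{\sqrt\lambda\,(1-\lambda)\,\rho_E^{-1}\!\left(\frac{1-\tau}{1-\lambda}\right)},$$
where $\rho_E$ is the modulus of smoothness. The bound also holds for quasi-contractions. For $\tau$ near $1$ and $\theta\ge1-\sqrt\lambda/4$, it is attained up to an absolute constant by a Lipschitz quasi-contraction in every such space, and by a contraction in $L_p[0,1]$, $1\le p<\infty$. Hence, for fixed $\lambda$ and such $\theta$, the worst limiting error over quasi-contractions is $O(\epsilon(1-\tau)^{-1/q})$ exactly when $E$ is $q$-uniformly smooth.

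**Keywords:** Krasnoselskii–Mann; inertial extrapolation; modulus of smoothness; complexity bound; lower bound

## 1. Introduction

Let $E$ be a real Banach space, let $A:E\to E$ be accretive and let $B:E\to2^E$ be $m$-accretive. The solutions of
$$0\in Ax+Bx \tag{1}$$
are the fixed points of the forward-backward operator $T=J_r^B(I-rA)$, where $J_r^B=(I+rB)^{-1}$ [1,2]. They can be approximated by the inertial Krasnoselskii–Mann iteration
$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=(1-\lambda)w_n+\lambda Tw_n. \tag{2}$$
In Hilbert spaces, convergence of (2) and of related schemes is known under a summability condition on the inertial terms, or under restrictions that tie $\theta_n$ to $\lambda$ [3–8].

Shehu and Gibali [9] studied (2) in uniformly convex and $q$-uniformly smooth spaces, with a safeguard that enforces $\theta_n\|x_n-x_{n-1}\|\le\epsilon_n$. Their complexity theorem [9, Theorem 4] drops summability and takes $\epsilon_n=\epsilon$ constant. It concerns strongly accretive instances of (1), for which $T$ is a $\tau$-contraction with fixed point $x^*$. The iterates approach a neighbourhood of $x^*$ at a linear rate, and the best radius that the theorem provides is
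$$\limsup_{n\to\infty}\|x_n-x^*\|\le\frac{\epsilon}{\lambda(1-\tau)}. \tag{3}$$
We call the left-hand side the *error floor*. As noted in [9, Remark 3], an accurate answer then requires a small $\epsilon$, which leaves little room for inertia.

The proof of (3) treats the inertial term as an arbitrary error of size $\epsilon$, as in Ostrowski's classical estimate [10]. For arbitrary errors the order in (3) is correct. An inertial term, however, is a fraction of the previous step. We determine how much this information is worth. The answer is the quantity
$$\Phi_E(\lambda,\tau):=\frac{1}{\sqrt\lambda\,(1-\lambda)\,\rho_E^{-1}\!\left(\frac{1-\tau}{1-\lambda}\right)}. \tag{4}$$
For $\dim E\ge2$ and $\lambda\in(0,1)$, our results are the following.

- For every $\tau$-quasi-contraction and all $\theta_n\in[0,1]$ obeying the safeguard, the floor is at most $C\epsilon\Phi_E$ with $C$ absolute, and the linear rate is preserved (Theorem 1). Thus $1/\lambda$ in (3) improves to $1/\sqrt\lambda$ in every space. In a $q$-uniformly smooth space, for fixed $\lambda$, the factor $(1-\tau)^{-1}$ improves to $(1-\tau)^{-1/q}$.
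- Suppose that $\tau$ is near $1$ and that inertial parameters up to $1-\sqrt\lambda/4$ are allowed. Then each space $E$ carries a Lipschitz $\tau$-quasi-contraction with a periodic run that stays at distance at least $c\epsilon\Phi_E$ from $x^*$, with $c$ absolute (Theorem 2).
- In $L_p[0,1]$, $1\le p<\infty$, the same lower bound holds for a contraction, with the largest permitted $\theta_n$ at each step. For $\lambda\le7/8$ this contraction is the resolvent of a strongly accretive operator, as in [9] (Theorem 3).

Section 2 collects facts about the modulus of smoothness. Section 3 states the algorithm and proves the upper and lower bounds. Section 4 gives an explicit planar example, and Section 5 concludes.

## 2. Preliminaries

All Banach spaces are real and have dimension at least two. The *modulus of smoothness* of $E$ is
$$\rho_E(t)=\sup\left\{\frac{\|a+tb\|+\|a-tb\|}{2}-1:\ \|a\|=\|b\|=1\right\},\qquad t\ge0.$$
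It is convex, and $\rho_E(t)\le t$. The space is *uniformly smooth* if $\rho_E(t)/t\to0$ as $t\to0$. It is *$q$-uniformly smooth*, $1<q\le2$, if $\rho_E(t)\le k_qt^q$ for some $k_q$. We omit the subscript $E$ when the space is clear. For $y\ne0$, we fix a functional $j(y)$ of norm one with $\langle y,j(y)\rangle=\|y\|$. The Bochner space over $[0,1]$ with values in $X$ is denoted by $L_p(X)$.

Let $\tau\in(0,1)$. A map $T:E\to E$ is a *$\tau$-contraction* if it is $\tau$-Lipschitz. It is a *$\tau$-quasi-contraction* if there is $x^*\in E$ such that
$$\|Tx-x^*\|\le\tau\|x-x^*\|\qquad\text{for all }x\in E.$$
Every $\tau$-contraction is a $\tau$-quasi-contraction, and only the latter property is needed for (3).

An operator $B$ is *$\beta$-strongly accretive* if $B-\beta I$ is accretive. If it is also $m$-accretive, then $J_1^B$ is a $(1+\beta)^{-1}$-contraction.

**Lemma 1** (Lindenstrauss [11], Figiel [12]; see [13, Section 1.e]).

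*(i) $\rho_E(t)\ge\sqrt{1+t^2}-1$ for all $t\ge0$.*

*(ii) There is an absolute constant $L\ge1$ such that $\rho_E(Kt)\le LK^2\rho_E(t)$ for all $K\ge1$ and $t\ge0$.*

*(iii) For every $X$ there is $C_X$ such that $\rho_X\le\rho_{L_2(X)}\le C_X\rho_X$.*

*(iv) For $1\le p<\infty$, the modulus of $L_p[0,1]$ is comparable to $\min\{t,t^{\min\{p,2\}}\}$, with constants depending only on $p$.*

In particular, $\rho$ is an increasing bijection of $[0,\infty)$, the ratio $\rho(t)/t$ is nondecreasing, and
$$s\le\rho^{-1}(s)\le\sqrt{s^2+2s},\qquad \rho^{-1}(Ks)\le K\rho^{-1}(s)\quad(K\ge1). \tag{5}$$

Throughout the paper we write
$$\delta=1-\tau,\qquad \nu=1-\lambda,\qquad \gamma=\lambda\delta .$$
From (4) and (5) we obtain
$$\frac1{\sqrt{3\gamma}}\le\Phi\le\frac1{\sqrt\lambda\,\delta} \tag{6}$$
and
$$\frac1{\sqrt\lambda\,\rho^{-1}(\delta)}\le\Phi\le\frac1{\sqrt\lambda\,\nu\,\rho^{-1}(\delta)}. \tag{7}$$

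**Lemma 2.** *If $\|y\|\ge R>0$, then for every $x\in E$,*
$$\|x\|\le\langle x,j(y)\rangle+2R\,\rho(\|x-y\|/R).$$

**Proof.** By the definition of $\rho$,
$$\|x\|+\|2y-x\|\le2\|y\|+2\|y\|\,\rho(\|x-y\|/\|y\|).$$
Now use $\|2y-x\|\ge2\|y\|-\langle x,j(y)\rangle$ and the monotonicity of $\rho(t)/t$. □

## 3. The Algorithm

---

**Algorithm 1** Inertial Krasnoselskii–Mann iteration with a constant safeguard.

1. Fix $\epsilon>0$, $\lambda\in(0,1)$, $\theta\in[0,1]$ and $x_0,x_1\in E$.
2. For $n\ge1$, take any $\theta_n\in[0,\bar\theta_n]$, where $\bar\theta_n=\min\{\theta,\ \epsilon/\|x_n-x_{n-1}\|\}$ and $\epsilon/0=\infty$.
3. Compute $w_n$ and $x_{n+1}$ by (2).

---

A sequence produced in this way is a *run*. A run is *maximal* if $\theta_n=\bar\theta_n$ for all $n$.

**Remark 1.** In [9], the minimum defining $\bar\theta_n$ also contains the term $\epsilon/\|x_n-x_{n-1}\|^q$. This only removes runs, so our upper bound applies to that version. In each of our examples, $\theta_n$ equals a constant $\vartheta\in(0,1)$ that does not depend on $\epsilon$. If $\epsilon\le\vartheta$, then $\|x_n-x_{n-1}\|\le1$ and the additional term is inactive. Hence the lower bounds apply to the version in [9] for all sufficiently small $\epsilon$.

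### 3.1. Convergence Analysis

**Theorem 1.** *There is an absolute constant $C$ such that, for every Banach space $E$ and every $\tau$-quasi-contraction $T$ on $E$, each run of Algorithm 1 satisfies*
$$\|x_{n+1}-x^*\|\le\bigl(1-\lambda(1-\tau)\bigr)^n\|x_1-x^*\|+C\epsilon\,\Phi_E(\lambda,\tau),\qquad n\ge1. \tag{8}$$

The idea is to measure the position and the momentum with an average of the norming functionals of *later* iterates. The average extends over a stretch of the trajectory of length about $\epsilon/\sqrt\lambda$.

**Proof.** After a translation, $x^*=0$. Put $K=2500L^2$ and
$$R=K\epsilon\Phi,\qquad \sigma=\gamma R,\qquad \alpha=\sqrt\lambda\,\nu,\qquad \omega(s)=2R\rho(s/R),\qquad \eta=\lambda\nu\,\omega(\epsilon/\alpha).$$
Since $\epsilon/(\alpha R)=\rho^{-1}(\delta/\nu)/K$, convexity of $\rho$ gives the first inequality below. The other two follow from (6):
$$\eta\le2\sigma/K,\qquad \epsilon^2\le\sigma R,\qquad \epsilon\le R. \tag{9}$$

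Let $e_n=w_n-x_n$ and $g_n=\lambda(Tw_n-w_n)$. Then $\|e_n\|\le\epsilon$ and
$$w_{n+1}=w_n+g_n+e_{n+1},\qquad e_{n+1}=\theta_{n+1}(e_n+g_n),\qquad \|x_{n+1}\|\le(1-\gamma)\|w_n\|.$$
If $\theta_{n+1}>0$, the safeguard also gives
$$\|w_{n+1}-w_n\|\le\|x_{n+1}-x_n\|+2\epsilon\le3\epsilon/\theta_{n+1}.$$

It suffices to prove that $\|w_N\|\le(1-\gamma)^{N-1}\|x_1\|+3R$ for every $N\ge1$. We may assume that $\|w_N\|>R$. Let $k\ge1$ be the smallest index such that $\|w_n\|>R$ for all $k\le n\le N$, and write $j_n=j(w_n)$ for these $n$.

*Step 1: Averaged functionals.* For $k\le n<N$, put
$$\kappa_n=\min\{\theta_{n+1},\sqrt\lambda\},\qquad \mu_n=\kappa_n/\theta_{n+1},$$
with $\mu_n=1$ if $\theta_{n+1}=0$. Then $\lambda\le\sqrt\lambda\le\mu_n\le1$. Define functionals of norm at most one by
$$f_N=j_N,\qquad f_n=\mu_nj_n+(1-\mu_n)f_{n+1}.$$

Let $\ell=3\epsilon/\sqrt\lambda$ and $\Omega(s)=\int_0^\infty\omega(s+\ell t)e^{-t}\,dt$. The function $\Omega$ is nondecreasing and $\Omega\ge\omega$. We claim that
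$$\|x\|-\langle x,f_n\rangle\le\Omega(\|x-w_n\|)\qquad(x\in E,\ k\le n\le N). \tag{10}$$
If $n=N$ or $\mu_n=1$, this follows from Lemma 2. Otherwise $\mu_n=\sqrt\lambda/\theta_{n+1}$, so $\|w_{n+1}-w_n\|\le\mu_n\ell$. Assume (10) for $n+1$ and put $s=\|x-w_n\|$. Using Lemma 2 and $1-\mu_n\le e^{-\mu_n}$, we get
$$\begin{aligned}\|x\|-\langle x,f_n\rangle&\le\mu_n\omega(s)+(1-\mu_n)\Omega(s+\mu_n\ell)\\&\le(1-e^{-\mu_n})\,\omega(s)+e^{-\mu_n}\Omega(s+\mu_n\ell)\le\Omega(s).\end{aligned}$$
The last inequality follows by splitting the integral for $\Omega(s)$ at $t=\mu_n$. Backward induction proves (10).

Put $D_n=\|w_n\|-\langle w_n,f_{n+1}\rangle\ge0$. If $\kappa_n>0$, then (10) and Lemma 1(ii) give
$$D_n\le\int_0^\infty\omega\bigl(3(1+t)\epsilon/\kappa_n\bigr)e^{-t}\,dt\le45L\,\omega(\epsilon/\kappa_n). \tag{11}$$

*Step 2: Two scalar recursions.* Let $s_n=\langle w_n,f_n\rangle$ and $v_n=\langle e_n,f_n\rangle$. The quasi-contraction property gives
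$$\langle g_n,f_{n+1}\rangle\le\lambda D_n-\gamma\|w_n\|.$$
Moreover $f_{n+1}=f_n+\mu_n(f_{n+1}-j_n)$, so $\langle w_n,f_{n+1}\rangle=s_n-\mu_nD_n$. Therefore
$$s_{n+1}\le s_n-(\mu_n-\lambda)D_n-\gamma\|w_n\|+v_{n+1} \tag{12}$$
and
$$v_{n+1}\le\theta_{n+1}\bigl(v_n+\lambda D_n-\gamma\|w_n\|\bigr)+\kappa_n\langle e_n,f_{n+1}-j_n\rangle .$$
By Lemma 2,
$$\langle w_n+e_n/\alpha,f_{n+1}\rangle\le\|w_n+e_n/\alpha\|\le\langle w_n+e_n/\alpha,j_n\rangle+\omega(\epsilon/\alpha),$$
which rearranges to
$$\langle e_n,f_{n+1}-j_n\rangle\le\alpha D_n+\alpha\,\omega(\epsilon/\alpha).$$
Both $\theta_{n+1}\lambda$ and $\kappa_n\alpha$ are at most $\sqrt\lambda\,\kappa_n$. Also $\kappa_n\alpha\le\lambda\nu$ and $\gamma\|w_n\|\ge\sigma$. Hence
$$v_{n+1}\le\theta_{n+1}(v_n-\sigma)+I_n+\eta,\qquad I_n:=2\sqrt\lambda\,\kappa_nD_n. \tag{13}$$

*Step 3: An energy inequality.* Put $h(v)=[v]_+^2/\sigma$, where $[v]_+=\max\{v,0\}$. We claim that
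$$h(v_{n+1})+v_{n+1}\le h(v_n)+(\mu_n-\lambda)D_n+\sigma. \tag{14}$$

Suppose first that $\theta_{n+1}>\alpha/4$, so that $\kappa_n\ge\alpha/4$. The function $\kappa\mapsto\kappa\,\omega(\epsilon/\kappa)$ is nonincreasing. By (11) and Lemma 1(ii),
$$I_n\le90L\sqrt\lambda\,\frac\alpha4\,\omega(4\epsilon/\alpha)\le360L^2\eta .$$
Thus $I_n+\eta\le\sigma/2$ by (9), and (13) gives $v_{n+1}\le[v_n-\sigma]_++\sigma/2$. If $v_{n+1}\le\sigma/2$, the left-hand side of (14) is at most $3\sigma/4$. Otherwise $v_n\ge v_{n+1}+\sigma/2$, and then $h(v_n)\ge h(v_{n+1})+v_{n+1}$. In either case (14) holds.

Suppose next that $\theta_{n+1}\le\alpha/4$. Then $\kappa_n=\theta_{n+1}$ and $\mu_n-\lambda=\nu$. By (11) and Lemma 1(ii),
$$\kappa_n^2D_n\le45L^2\alpha^2\omega(\epsilon/\alpha)=45L^2\nu\eta,$$
and this is also true when $\kappa_n=0$. By (9),
$$I_n^2\le180L^2\nu\eta D_n\le\sigma\nu D_n/6.$$
Moreover, (13) gives $[v_{n+1}]_+\le[v_n]_+/4+I_n+\sigma/4$. Since $v\le h(v)+\sigma/4$ for every real $v$, we obtain
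$$h(v_{n+1})+v_{n+1}\le2h(v_{n+1})+\frac\sigma4\le\frac38h(v_n)+\frac{6I_n^2}{\sigma}+\frac58\sigma .$$
This proves (14).

*Step 4: Conclusion.* Let $H_n=s_n+h(v_n)$. By (9), $h(v_n)\le\epsilon^2/\sigma\le R$, so $H_n\le\|w_n\|+R$. Combining (12) and (14) yields
$$H_{n+1}\le H_n-\gamma\|w_n\|+\gamma R\le(1-\gamma)H_n+2\gamma R.$$
Now $H_N\ge s_N=\|w_N\|$ and $H_k\le\|x_k\|+\epsilon+R\le\|x_k\|+2R$. It follows that
$$\|w_N\|\le(1-\gamma)^{N-k}\|x_k\|+2R.$$
If $k=1$, we are done. If $k>1$, then $\|x_k\|\le\|w_{k-1}\|\le R$, so $\|w_N\|\le3R$. Thus (8) holds with $C=3K$. □

For problem (1) we obtain the following complexity bound.

**Corollary 1.** *Let $\rho_E(t)\le k_qt^q$, and suppose that $T=J_r^B(I-rA)$ is a $\tau$-contraction with fixed point $x^*$. Given an accuracy $\varepsilon_0>0$, let*
$$\epsilon\le\frac{\varepsilon_0}{2Ck_q^{1/q}}\,\sqrt\lambda\,(1-\lambda)^{1-1/q}(1-\tau)^{1/q}.$$
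*Then every run satisfies $\|x_{n+1}-x^*\|\le\varepsilon_0$ for all $n\ge1$ such that*
$$n\ge\frac1{\lambda(1-\tau)}\log\frac{2\|x_1-x^*\|}{\varepsilon_0}.$$

**Proof.** Since $\rho^{-1}(s)\ge(s/k_q)^{1/q}$, each term on the right of (8) is at most $\varepsilon_0/2$. □

### 3.2. Lower Bounds

In the examples, inertia sustains a small oscillation transversal to $x_n-x^*$. The oscillation raises the norm by an amount governed by $\rho$, and this gain offsets the contraction.

We look for sequences satisfying
$$w_n=x_n+\vartheta(x_n-x_{n-1}),\qquad x_{n+1}=\nu w_n+\lambda u_n, \tag{15}$$
where $\vartheta\in(0,1)$ is constant and $u_n$ will be $Tw_n$. For $\zeta\in\mathbb C$ with $|\zeta|=1$ and $\zeta\ne1$, define
$$d=|1-\zeta|^2,\qquad P=1+\vartheta(1-\bar\zeta),\qquad Q=\frac{\zeta-\nu P}{\lambda},\qquad m=\frac QP .$$
Then $(x_n,w_n,u_n)=(\zeta^n,P\zeta^n,Q\zeta^n)$ solves (15) in $\mathbb C$.

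Put $\Lambda=((1-\vartheta)^2+\vartheta d)/\lambda$. We have
$$\lambda(P-Q)=(1-\zeta)(1-\vartheta\bar\zeta),\qquad 1=\nu|P|^2+\lambda|Q|^2-\lambda\nu|P-Q|^2.$$
Together with the definition of $P$, these identities give
$$|P|^2=1+\vartheta(1+\vartheta)d,\qquad |P-Q|^2=\frac d\lambda\Lambda,\qquad |P|^2-|Q|^2=\frac d\lambda\bigl(\vartheta(1+\vartheta)-\nu\Lambda\bigr). \tag{16}$$

**Lemma 3.** *(i) Let $\vartheta=1-\sqrt\lambda/4$, $M=\lceil9/\sqrt\lambda\rceil$ and $\zeta=e^{2\pi i/M}$. Then*
$$\frac\lambda3\le d\le\frac\lambda2,\qquad |Q|\ge\frac25,\qquad |m|\le\frac{\sqrt{15}}4\cos\frac\pi M,\qquad \operatorname{Re}\frac1m>1+\frac1{30}.$$

*(ii) Let $\lambda>7/8$, $\zeta=-1$ and $k\in[7/8,1)$. Then $m=-k$ for some $\vartheta$ with*
$$\nu\le\vartheta\le2\nu+1-k\le3/8.$$

**Proof.** (i) We have $d=4\sin^2(\pi/M)$ and $9\le M\sqrt\lambda\le10$. Hence
$$4\lambda\sin^2(\pi/10)\le d\le4\pi^2\lambda/81,$$
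which gives the bounds on $d$. Consequently $1\le|P|^2\le2$ and $\Lambda\le1/16+\vartheta/2$. By (16), $|P-Q|^2\le9/32$, so $|Q|\ge2/5$.

Since $\vartheta\ge3/4$, we have $\vartheta(1+\vartheta)-\Lambda\ge7/8$. Using $d/\lambda\ge1/3$, we obtain
$$|m|^2\le1-\frac{7d}{16\lambda}\le\frac{15}{16}\Bigl(1-\frac d{4\lambda}\Bigr)\le\frac{15}{16}\cos^2\frac\pi M .$$
Finally, $\vartheta(1+\vartheta)-2\Lambda\ge\vartheta^2-1/8\ge7/16$ and $|Q|^2\le2$. Therefore
$$\operatorname{Re}\frac1m-1=\frac{|P|^2-|Q|^2-|P-Q|^2}{2|Q|^2}\ge\frac14\cdot\frac13\cdot\frac7{16}>\frac1{30}.$$

(ii) Put $s=2\nu+\lambda(1-k)\le3/8$ and $\vartheta=s/(2(1-s))$. Then $s/2\le\vartheta\le s$ and $1/P=1-s=\lambda k-\nu$. The identity $-1=P(\nu+\lambda m)$ gives $m=-k$. □

**Lemma 4.** *Let $M\ge2$ and let $(x_n,w_n,u_n)$ be an $M$-periodic solution of (15) in $E$. Suppose that $w_1,\dots,w_M$ are distinct and nonzero and that $\|u_n\|\le\tau\|w_n\|$ for all $n$. Then, for every $\epsilon>0$ and $\theta\ge\vartheta$, there is a Lipschitz $\tau$-quasi-contraction with $x^*=0$ that has a periodic run whose terms all have norm at least*
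$$\epsilon\,\frac{\min_n\|x_n\|}{\max_n\|w_n-x_n\|}.$$

**Proof.** Multiply the three sequences by a common positive constant so that $\max_n\|w_n-x_n\|=\epsilon$. Choose Lipschitz functions $\psi_1,\dots,\psi_M:E\to[0,1]$ with disjoint bounded supports and $\psi_n(w_n)=1$. The map
$$Tx=\sum_{n=1}^M\psi_n(x)\frac{\|x\|}{\|w_n\|}\,u_n$$
is Lipschitz and satisfies $\|Tx\|\le\tau\|x\|$ and $Tw_n=u_n$. □

**Theorem 2.** *There are absolute constants $c>0$ and $\tau_0<1$ with the following property. Let $E$ be any Banach space, and let*
$$\lambda\in(0,1),\qquad \tau\in[\tau_0,1),\qquad \theta\in[1-\sqrt\lambda/4,\,1],\qquad \epsilon>0. \tag{17}$$
*Then some Lipschitz $\tau$-quasi-contraction on $E$ has a periodic run such that*
$$\|x_n-x^*\|\ge c\,\epsilon\,\Phi_E(\lambda,\tau)\qquad\text{for all }n.$$

**Proof.** We take $\tau_0\ge60/61$ and distinguish three cases.

*Case 1: $\lambda>7/8$ and $\delta\ge\nu/1000$.* Take $T=-\tau I$, and let $\vartheta$ be given by Lemma 3(ii) with $k=\tau$. If $\|x_0\|=\epsilon/(2\vartheta)$, then $x_n=(-1)^nx_0$ is a maximal run, and
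$$\|x_n\|\ge\frac\epsilon{4\nu+2\delta}\ge\frac\epsilon{4002\,\delta}.$$
The claim follows from (6).

*Case 2: $\lambda>7/8$ and $\sigma:=\delta/\nu<1/1000$.* Put $t=8\rho^{-1}(\sigma)$. By (5), $t<1/2$ and $\rho(t)\ge8\sigma$. Choose unit vectors $a,b$ with $\|a+tb\|+\|a-tb\|\ge2+8\sigma$, and set
$$a_\pm=\frac{a\pm tb}{\|a\pm tb\|},\qquad \bar a=\frac{a_++a_-}2,\qquad y=\frac{a_+-a_-}2 .$$
Then $\|a_\pm-a\|\le2t$, so $\|y\|\le2t$.

The segment $[a_-,a_+]$ contains the point $2a/(\|a+tb\|+\|a-tb\|)$, whose norm is at most $1/(1+4\sigma)$. The midpoint $\bar a$ is a convex combination of this point, with weight at least $1/2$, and an endpoint. Therefore
$$\|\bar a\|\le1-\frac{2\sigma}{1+4\sigma}\le1-\sigma.$$
In particular, $y\ne0$.

Take $\vartheta\le3\nu$ from Lemma 3(ii) with $k=\lambda$. The sequences
$$x_n=\bar a+(-1)^ny/P,\qquad w_n=\bar a+(-1)^ny,\qquad u_n=\bar a-\lambda(-1)^ny$$
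solve (15), and $\|w_n\|=1$. Since $u_n=\lambda w_{n+1}+\nu\bar a$, we have $\|u_n\|\le1-\nu\sigma=\tau$. Also
$$\|w_n-x_n\|\le2\vartheta\|y\|\le12\nu t\le3/4,$$
so $\|x_n\|\ge1/4$. Lemma 4 gives the lower bound $\epsilon/(384\,\nu\rho^{-1}(\delta/\nu))$, as required.

*Case 3: $\lambda\le7/8$.* Take $\vartheta$, $M$ and $\zeta$ from Lemma 3(i). In this case all constants in $O(\cdot)$ are absolute.

Put $t=800\rho^{-1}(\delta)$. By (5), $t\le800\sqrt{3\delta}$, so $t$ can be made as small as we wish by an absolute choice of $\tau_0$. Since $\rho(t)\ge800\delta$, there are unit vectors $a,b$ with
$$\|a+tb\|+\|a-tb\|-2\ge800\delta .$$
They are linearly independent because $t<1$. Let $\ell=\langle b,j(a)\rangle$ and
$$g(y)=\|a+yb\|-1-\ell y,\qquad y\in\mathbb R.$$
The function $g$ is convex, $0\le g(y)\le2|y|$, and $g(t)+g(-t)\ge800\delta$.

For $s>0$ we have $\|sa+yb\|=s+\ell y+sg(y/s)$, and $sg(y/s)$ is nonincreasing in $s$. With $\chi=1.01$, this gives
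$$g(y/\chi)\le\|sa+yb\|-s-\ell y\le g(\chi y)\qquad(1/\chi\le s\le\chi). \tag{18}$$

We first define the coordinates along $b$. Choose $z\in\mathbb C$ with $|z|=2\chi t$, and for $n\in\mathbb Z$ put
$$\xi_n=\operatorname{Re}(z\zeta^n/P),\qquad y_n=\operatorname{Re}(z\zeta^n),\qquad \tilde y_n=\operatorname{Re}(mz\zeta^n).$$
These sequences solve (15). By avoiding finitely many arguments of $z$, we ensure that $y_1,\dots,y_M$ are distinct.

The polygon with vertices $\zeta,\dots,\zeta^M$ contains the disc of radius $\cos(\pi/M)$ about $0$. By Lemma 3(i), there are convex weights $\pi_i$ with $m=\frac{\sqrt{15}}4\sum_i\pi_i\zeta^i$. Since $\chi^2\sqrt{15}/4<0.99$, convexity of $g$ gives
$$g(\chi\tilde y_n)\le0.99\sum_i\pi_i\,g(y_{n+i}/\chi).$$
In each period, $y_n/\chi\ge t$ for at least $\lfloor M/3\rfloor\ge M/4$ indices, and likewise $y_n/\chi\le-t$ for at least $M/4$ indices. So the mean $\bar F$ over a period of
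$$F_n=g(y_n/\chi)-g(\chi\tilde y_n)$$
satisfies
$$\bar F\ge\frac1{100}\cdot\frac{g(t)+g(-t)}4\ge2\delta .$$

We now choose the coordinates along $a$ so that this average gain is available at every step. The sequence
$$\phi_n=F_n-\bar F+\ell(y_n-\tilde y_n)$$
is $M$-periodic, has mean zero, and is $O(t)$. Define
$$v_{n+1}=\lambda\sum_{i\ge0}\vartheta^i\phi_{n-i}.$$
This sequence is also periodic with mean zero, and $v_{n+1}=\vartheta v_n+\lambda\phi_n$. Since $1-\vartheta=\sqrt\lambda/4$, we have $v_n=O(\sqrt\lambda\,t)$. Define periodic sequences by
$$p_0=1,\qquad p_n-p_{n-1}=v_n,\qquad s_n=p_n+\vartheta v_n,\qquad \tilde s_n=s_n+\phi_n .$$
Then $(p_n,s_n,\tilde s_n)$ solves (15). All three sequences are $1+O(t)$, because $M\sqrt\lambda\le10$. Consequently
$$x_n=p_na+\xi_nb,\qquad w_n=s_na+y_nb,\qquad u_n=\tilde s_na+\tilde y_nb$$
is a periodic solution of (15) in which $w_1,\dots,w_M$ are distinct.

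Choose $\tau_0$ so that $s_n,\tilde s_n\in[1/\chi,\chi]$ and $\|x_n\|,\|w_n\|\in[1/2,2]$. By (18),
$$\|w_n\|-\|u_n\|\ge-\phi_n+\ell(y_n-\tilde y_n)+F_n=\bar F\ge\delta\|w_n\|.$$
Moreover,
$$\|w_n-x_n\|\le|v_n|+\sqrt d\,|z|=O(\sqrt\lambda\,t).$$
Lemma 4 gives a run whose terms have norm at least an absolute multiple of $\epsilon/(\sqrt\lambda\,\rho^{-1}(\delta))$. Since $\nu\ge1/8$, the claim follows from (7). □

In spaces with enough isometries, the examples can be taken to be contractions and the runs maximal.

**Theorem 3.** *Let $X$ be a Banach space, $1\le p<\infty$ and $E=L_p(X)$.*

*(i) There are absolute constants $c>0$ and $\tau_0<1$ such that, under (17), some $\tau$-contraction $T$ on $E$ has a maximal run with*
$$\|x_n-x^*\|\ge c\,\epsilon\,\Phi_X(\lambda,\tau)\qquad\text{for all }n. \tag{19}$$
*If $\lambda\le7/8$, one can take $T=J_1^B$, where $B:E\to E$ is Lipschitz, $m$-accretive and $\beta$-strongly accretive, and $\tau=1/(1+\beta)$.*

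*(ii) Let $\lambda,\theta\in(0,1)$ satisfy*
$$\lambda\theta(1+\theta)>(1-\lambda)(1-\theta)^2. \tag{20}$$
*There are $c>0$ and $\tau_0<1$, depending only on $\lambda$ and $\theta$, such that for all $\tau\in[\tau_0,1)$ and $\epsilon>0$ some $\tau$-contraction on $E$ has a maximal run satisfying (19).*

**Proof.** Let $a,b\in X$ be unit vectors, and regard $a$ as a constant function. For $z\in\mathbb C$ define $W(z)\in E$ by
$$W(z)(s)=\operatorname{Re}(ze^{2\pi is})\,b .$$
For $|\xi|=1$, translation modulo $1$ gives a linear isometry $U_\xi$ of $E$ with $U_\xi a=a$ and $U_\xi W(z)=W(\xi z)$. Thus $\|W(z)\|$ and $\|a+W(z)\|$ depend only on $|z|$. Also $\|W(z)\|\le|z|$, and $\|a+W(z)\|\ge1$ because $W(z)$ has mean zero.

Given $\sigma>0$, we can choose $a$, $b$ and $z_0$ so that
$$0<z_0\le4\rho_X^{-1}(\sigma),\qquad \|a+W(z_0)\|=1+\sigma. \tag{21}$$
Indeed, let $t=2\rho_X^{-1}(\sigma)$, so that $\rho_X(t)\ge2\sigma$. Choose $a,b$ so that the even, nonnegative, convex function
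$$\psi(y)=\tfrac12(\|a+yb\|+\|a-yb\|)-1$$
satisfies $\psi(t)\ge3\sigma/2$. Then
$$\|a+W(2t)\|-1\ge\int_0^1\psi(2t\cos2\pi s)\,ds\ge\tfrac23\psi(t)\ge\sigma,$$
and (21) follows by continuity.

*Contractions.* Suppose that $\vartheta\le\theta$ and $\zeta$ give $|m|<\tau$. Write $m=|m|\xi$ with $|\xi|=1$, apply (21) with $\sigma=\delta/(\tau-|m|)$, and define
$$Tx=|m|\,U_\xi x+(\tau-|m|)\,\|x\|\,a .$$
This is a positively homogeneous $\tau$-contraction with $x^*=0$. For $|z|=z_0$, (21) gives
$$T(a+W(z))=a+W(mz).$$
Hence $x_n=a+W(z_0\zeta^n/P)$ satisfies (2) with $\theta_n=\vartheta$.

We have $\|x_n\|\ge1$, and $\vartheta\|x_n-x_{n-1}\|$ is a positive constant not exceeding $\vartheta\sqrt d\,z_0$. Rescale the sequence so that this constant equals $\epsilon$. Then $\bar\theta_n=\vartheta$, the run is maximal, and
$$\|x_n\|\ge\frac{\epsilon}{4\vartheta\sqrt d\;\rho_X^{-1}\bigl(\delta/(\tau-|m|)\bigr)}. \tag{22}$$

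To prove (ii), take $\vartheta=\theta$. By (16) and (20), we have $|m|<1$ when $\zeta$ is close enough to $1$. For $\tau\ge(1+|m|)/2$, the bound (19) follows from (22), (5) and (7).

Next we prove (i) for $\lambda>7/8$. If $\delta\ge\nu/1000$, the map $-\tau I$ from Case 1 of Theorem 2 works. Otherwise use Lemma 3(ii) with $k=\lambda$. Then $\vartheta\sqrt d\le6\nu$ and $\tau-|m|=\nu-\delta\ge\nu/2$. By (22) and (5),
$$\|x_n\|\ge\frac{\epsilon}{48\,\nu\,\rho_X^{-1}(\delta/\nu)}.$$

*Resolvents.* It remains to prove (i) for $\lambda\le7/8$. Use Lemma 3(i), and let $\tau\ge60/61$, so that $\beta=1/\tau-1\le1/60$. The number $1/m-1-\beta-1/60$ has positive real part. It can therefore be written as $K(1-\xi)$ with $K>0$ and $|\xi|=1$. Apply (21) with $\sigma=60\beta\le61\delta$, and define
$$Bx=\beta x+\tfrac1{60}\bigl(x-\|x\|a\bigr)+K(x-U_\xi x).$$
Here $B-\beta I$ is a positive multiple of $I-N$ for a nonexpansive map $N$. So $B$ is Lipschitz and $\beta$-strongly accretive, and the contraction principle shows that it is $m$-accretive. Its resolvent $T=J_1^B$ is a positively homogeneous $\tau$-contraction with $x^*=0$.

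For $|z|=z_0$, (21) gives
$$(I+B)(a+W(z))=a+W(z/m).$$
Hence $x_n=a+W(z_0\zeta^n/Q)$ satisfies (2) with $\theta_n=\vartheta$. Again $\|x_n\|\ge1$, and $\vartheta\|x_n-x_{n-1}\|$ is a positive constant, now at most
$$\frac{\sqrt d\,z_0}{|Q|}\le610\sqrt\lambda\,\rho_X^{-1}(\delta).$$
Rescaling as before, and using (7) with $\nu\ge1/8$, gives (19). □

Let $\mathcal F_E(\lambda,\theta,\tau)$ be the supremum of $\epsilon^{-1}\limsup_n\|x_n-x^*\|$ over all $\tau$-quasi-contractions on $E$ and all runs. By scaling, it does not depend on $\epsilon$. Define $\mathcal F_E^{\,\rm con}$ in the same way with $\tau$-contractions.

**Corollary 2.** *Assume (17).*

*(i) For every Banach space $E$, we have $c\,\Phi_E\le\mathcal F_E\le C\,\Phi_E$ with absolute constants.*

*(ii) Fix $\lambda$ and $\theta$, and let $\tau\to1$. Then $\mathcal F_E=o((1-\tau)^{-1})$ if and only if $E$ is uniformly smooth. For $1<q\le2$, we have $\mathcal F_E=O((1-\tau)^{-1/q})$ if and only if $E$ is $q$-uniformly smooth.*

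*(iii) If $E=L_p[0,1]$, $1\le p<\infty$, and $q=\min\{p,2\}$, then up to constants depending only on $p$,*
$$\mathcal F^{\,\rm con}_E\asymp\frac1{\sqrt\lambda}\min\left\{\frac1{1-\tau},\ \frac1{(1-\lambda)^{1-1/q}(1-\tau)^{1/q}}\right\}.$$

*(iv) For every $X$, we have $\mathcal F^{\,\rm con}_{L_2(X)}\asymp\Phi_X$, with constants depending at most on $X$.*

**Proof.** Part (i) combines Theorems 1 and 2. By (i) and (7), $\mathcal F_E$ is comparable to $1/\rho_E^{-1}(1-\tau)$ for fixed $\lambda$, which gives (ii). Parts (iii) and (iv) follow from Theorems 1 and 3 and Lemma 1. For (iii), note that $L_p(L_p[0,1])$ is isometric to $L_p[0,1]$. □

**Remark 2.** The results relate to earlier work as follows.

1. We know of no earlier bound for a constant safeguard that improves the order of (3), even in Hilbert spaces. For fixed $\lambda$ and $\theta$ as in (17), Corollary 2(ii) shows that the order $(1-\tau)^{-1}$ is optimal for quasi-contractions only in spaces that are not uniformly smooth. The hypotheses of [9, Theorem 4] exclude those spaces.
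2. For $E=L_p[0,1]$, $1<p<\infty$, and $\lambda\le7/8$, the examples of Theorem 3(i) belong to the setting of [9, Theorem 4(i)], with $A=0$ and $r=1$. So the order in (8) cannot be improved by using the forward-backward structure there.
3. The Hilbert space results in [3–8] obtain convergence from summability or from restrictions on the parameters. Theorem 1 allows arbitrary $\theta_n\in[0,1]$ under the constant safeguard and bounds the error that remains. Condition (20) is the strict reverse of the constant-parameter convergence condition in [7].
4. Cycles as counterexamples for momentum methods appear in Lessard, Recht and Packard [14]. Goujaud, Taylor and Dieuleveut [15] use cycles on roots of unity. The oscillations in Lemma 3 follow that idea. The additional step here is to turn a small oscillation into a large displacement from $x^*$. Tracking the positive part of an outward velocity, as in the proof of Theorem 1, goes back to [3,4].
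5. Our constants are large and have not been optimized. The gain over (3) concerns the dependence on $\lambda$ and $\tau$. For moderate parameter values, (3) may be the smaller bound.

## 4. Numerical Illustration

The dependence on $q$ is already visible in a planar example that can be solved exactly.

**Example 1.** Give $\mathbb R^2$ the $\ell_q$ norm, $1\le q\le2$. Take $\lambda=9/10$, $\theta=1/2$, $\tau\in(2/3,1)$, and the $\tau$-contraction
$$T(s,y)=\tfrac23(s,-y)+\bigl(\tau-\tfrac23\bigr)\|(s,y)\|_q\,(1,0),$$
whose fixed point is $0$. Put
$$S=2\bigl((3\tau-2)^{-q}-1\bigr)^{-1/q},\qquad x_n=\epsilon\,(S,(-1)^n).$$
Then $\bar\theta_n=1/2$, and the maximal choice gives $w_n=\epsilon(S,2(-1)^n)$, whose norm is $\epsilon S/(3\tau-2)$. Hence
$$Tw_n=\epsilon\bigl(S,-\tfrac43(-1)^n\bigr),\qquad \tfrac1{10}w_n+\tfrac9{10}Tw_n=x_{n+1}.$$
So $\{x_n\}$ is a maximal run with $\|x_n\|_q\ge\epsilon S$. As $\tau\to1$,
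$$S\sim2\bigl(3q(1-\tau)\bigr)^{-1/q}.$$

**Table 1.** The value of $S$ and the bound (3), in units of $\epsilon$, evaluated from the formulas to two significant digits.

| $1-\tau$ | $q=2$ | $q=3/2$ | $q=1$ | Bound (3) |
|---|---|---|---|---|
| $10^{-2}$ | 8.0 | 15 | 65 | 110 |
| $10^{-4}$ | 82 | 340 | 6,700 | 11,000 |
| $10^{-6}$ | 820 | 7,300 | 670,000 | 1,100,000 |

Only for the nonsmooth norm $q=1$ does the floor grow as fast as (3). In all three cases it grows at the order given by Theorem 1.

## 5. Conclusions

With a constant safeguard, the error floor of the inertial Krasnoselskii–Mann method is at most $C\epsilon\Phi_E(\lambda,\tau)$ in every Banach space of dimension at least two. In the parameter range (17), this is the exact order for quasi-contractions in each such space, and for contractions in $L_p[0,1]$ and $L_2(X)$. The lower bounds are worst-case statements that use specially chosen starting pairs.

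We have not determined which other spaces attain this order with contractions. The best constant in (8) also remains to be found, even in Hilbert spaces.
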